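# Exact Off-Policy Subsampling without an Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal off-policy prediction rests on picking from a log a subsample that behaves as if the target policy had produced it. We ask how large such a subsample can be when the environment is unknown. Rejection sampling needs a bound on the importance weight over every conceivable trajectory. That bound can be infinite, or exponentially larger than the largest weight $M$ that actually occurs. We show that no bound is needed. Each trajectory is given a randomized peak weight, computed from the action probabilities at the histories it visited, and only trajectories that set a record may be accepted. The output is exactly i.i.d. from the target law, under arbitrary dynamics. Each draw costs exactly $M$ logged trajectories on average, which is optimal even for a sampler that knows the environment. For bounded and unbounded weights alike, the number of draws obtained from $n$ trajectories is optimal up to universal constants. If the log stores only the probability of the action taken, that number falls to order $\sqrt n$. As an application, we obtain multi-stage prediction intervals with finite-sample coverage.

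## 1 Introduction

A sample from the target policy is the most flexible thing that an off-policy method can deliver. Any procedure designed for on-policy data can be run on it, with its finite-sample guarantee intact. Zhang, Shi and Luo (2023) built conformal off-policy prediction (COPP) on this observation. They draw actions from a pseudo policy, keep the observations whose logged actions match, and calibrate a prediction interval on what is kept.

Their rule is *local*: it consults the two policies only at histories that appear in the log. This matters in sequential problems, where we rarely know which histories can occur. It also raises a question. How many exact target trajectories can a local rule extract from a log, and how does this compare with a rule that knows the environment? One might expect a substantial loss, since no finite log rules out a rare trajectory with a huge weight. We show that the mean cost per draw does not increase at all.

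### 1.1 Related Work

**Conformal off-policy prediction.** Taufiq et al. (2022) and Foffano et al. (2023) apply weighted conformal prediction (Tibshirani et al., 2019) with estimated outcome likelihood ratios. Zhang et al. (2023) avoid this estimation by subsampling. Wan et al. (2025) subsample by rejection, using the supremum of the policy ratio. For unbounded weights under covariate shift, Wang and Goel (2026) clip the weights and adjust the level, which calibrates a quantile but does not produce target samples.

**Replay evaluation.** Li et al. (2011) evaluate bandit algorithms on subsampled logs, and Mandel et al. (2016) apply rejection sampling to whole episodes. Exactness in this line of work comes from a bound on the weights that is fixed in advance. Dudík et al. (2012) adapt the bound to the observed weights and accept a bias in return.

**Exact sampling.** Rejection sampling (von Neumann, 1951) needs an envelope, that is, a known upper bound on the weight. Greedy rejection sampling (Harsha et al., 2010) has mean cost $M$ (Flamich and Theis, 2023), and Goc and Flamich (2024) proved that no smaller cost is possible. However, it needs the distribution of the weight, which here depends on the environment.

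Several samplers dispense with this knowledge but are approximate. They include empirical supremum rejection sampling (Caffo et al., 2002) and the uniform race of Shin et al. (2026), whose error after $n$ proposals is at most $(1-1/M)^n$. The extra head schemes of Liggett (2002) and Holroyd and Peres (2005) are exact, but their mean cost is infinite. To our knowledge, no earlier sampler is exact at cost $M$ without knowing $M$ or the distribution of the weight.

**Maxima of martingales.** Our peak weight applies the construction of Dubins and Gilat (1978) at each stage; see also Azéma and Yor (1979). The maximal identity and tail bound that it yields are classical in that literature (Blackwell and Dubins, 1963). What is new is their use in a sampler.

### 1.2 Contribution

On the methodological side, we introduce *record subsampling*. It has no tuning parameter, carries a single number from one trajectory to the next, and uses the same information as the pseudo policy. It also repairs the multi-stage version of COPP, which we show can undercover even when the behavior policy is known.

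On the theoretical side, we prove that record subsampling is exact in every environment and has the smallest possible mean cost (Theorems 1 and 2). We determine the best yield from $n$ trajectories, up to universal constants, for every environment and every $n$ (Theorem 3). Finally, we prove that the probabilities of the actions *not* taken are indispensable (Theorem 6).

## 2 Preliminaries: Conformal Prediction and Rejection Sampling

Let $S(x,y)$ be a real-valued nonconformity score fitted on training data. Given calibration scores $S_1,\dots,S_N$, split conformal prediction sets

$$
\widehat C(x)=\{y:S(x,y)\le \widehat q\},\qquad 
\widehat q=\text{the }\lceil(1-\alpha)(N+1)\rceil\text{th smallest of }S_1,\dots,S_N,+\infty. \tag{1}
$$

If the calibration and test scores are i.i.d., the coverage is at least $1-\alpha$. Without ties, it is at most $1-\alpha+1/(N+1)$ (Vovk et al., 2005; Lei et al., 2018).

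Suppose instead that the data follow $P$, the test point follows $Q$, and $W=dQ/dP$. If $W\le\beta$, keeping each observation with probability $W/\beta$ gives a sample from $Q$, at a mean cost of $\beta$ observations per draw. An envelope that is too large wastes data, and one that is too small biases the sample.

## 3 Exact Subsampling in Sequential Decision Making

### 3.1 Problem Formulation

A trajectory is $Z=(X_1,T_1,\dots,X_K,T_K,Y)$. The states $X_k$ lie in a standard Borel space, the actions $T_k$ lie in $\{0,\dots,m-1\}$, and $Y$ is the return. Write $H_k=(X_1,T_1,\dots,X_k)$. The *environment* consists of the law of $X_1$ and the conditional laws of the later states and the return given the past. It is unknown and need not be Markov.

The behavior and target policies are $\pi_{b,k}(t|h)$ and $\pi_{e,k}(t|h)$, and they induce trajectory laws $P$ and $Q$. We assume $\pi_{b,k}>0$, with no uniform lower bound. Define

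$$
\rho_k(t|h)=\frac{\pi_{e,k}(t|h)}{\pi_{b,k}(t|h)},\qquad W_k=\prod_{j\le k}\rho_j(T_j|H_j),\qquad W=W_K=\frac{dQ}{dP},
$$

with $W_0=1$. Two suprema must be distinguished:

$$
M=\operatorname*{ess\,sup}_{P}W,\qquad \overline M=\sup_z W(z).
$$

The first depends on the environment. The second ranges over all conceivable trajectories and depends only on the policies. Either may be infinite.

The log $Z_1,Z_2,\dots$ is i.i.d. from $P$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to the log and to independent auxiliary randomness.

**Definition 1.** A *subsampler* consists of almost surely finite, possibly randomized, stopping times $\tau_1\le\tau_2\le\cdots$ and distinct indices $I_j\le\tau_j$, with $I_j$ determined at time $\tau_j$. It is *exact* if $Z_{I_1},Z_{I_2},\dots$ are i.i.d. from $Q$. Its *yield* is $N_n=\#\{j:\tau_j\le n\}$.

### 3.2 Record Subsampling

We begin with two existing approaches, whose shortcomings explain the form of our method.

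**Pseudo-policy method.** Let $c_k(h)=\sum_t\rho_k(t|h)$. COPP draws a pseudo action from $\rho_k(\cdot|H_k)/c_k(H_k)$ at each stage and keeps the trajectory if all of them match. It then corrects for the shift in the law of $X_1$. This is valid for $K=1$. For $K\ge2$, matching also distorts the later states.

**Proposition 1.** *The law of a matched trajectory has $Q$-density proportional to $1/\prod_k c_k(H_k)$. For each $\alpha\in(0,1)$, there is a two-stage problem, with a known behavior policy bounded away from zero, in which the coverage of COPP converges to $(1-\alpha)/(2-\alpha)$.*

At the nominal level 90%, this limit is about 47%. The multi-stage guarantee of Zhang et al. (2023, Theorem 6) therefore needs an additional assumption.

**Worst-case rejection.** Rejection sampling with envelope $\overline M$ is valid in every environment and keeps $n/\overline M$ trajectories on average. Its output is i.i.d. even conditionally on its size, a property akin to interruptibility in perfect simulation (Fill, 1998). That property rules out any improvement.

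**Proposition 2.** *Fix the policies and $n$. Suppose a rule selects $N$ distinct entries of $Z_1,\dots,Z_n$ so that, in every environment, they are i.i.d. from $Q$ given $N$. Then $\mathbb EN\le n/\overline M$ in every environment.*

This is why Definition 1 uses stopping times.

**Our proposal.** At stage $k$, let $\mathcal A_k^{>}$ be the set of actions whose ratio $\rho_k(\cdot|H_k)$ exceeds that of the logged action. Let $\mathcal A_k^{=}$ be the set of actions whose ratio equals it. Draw independent $\xi_k\sim\mathrm{Uniform}(0,1)$ and set

$$
\lambda_k=\frac{\pi_{e,k}(\mathcal A_k^{>}|H_k)+\xi_k\,\pi_{e,k}(\mathcal A_k^{=}|H_k)}{\pi_{b,k}(\mathcal A_k^{>}|H_k)+\xi_k\,\pi_{b,k}(\mathcal A_k^{=}|H_k)},
\qquad L=\max_{1\le k\le K}W_{k-1}\lambda_k. \tag{2}
$$

Thus $\lambda_k$ is the ratio of two randomized $p$-values of the logged action. We call $L$ the *peak weight*.

To interpret it, imagine revealing $T_k$ gradually, by ruling out the actions of lowest ratio a sliver at a time. The likelihood ratio rises continuously from $W_{k-1}$ to $W_{k-1}\lambda_k$, and drops to $W_k$ when the action is revealed. It never jumps upward, so Doob's maximal inequality becomes an equality.

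**Lemma 1.** *In every environment, $\max(1,W)\le L<\infty$, $\operatorname{ess\,sup}L=M$, and*

$$
\mathbb E[W\,\mathbb I(L>\beta)]=\beta\,\mathbb P(L>\beta)\qquad\text{for all }\beta\ge1. \tag{3}
$$

The frequency of high peaks in the log therefore measures exactly how much target mass lies above each level. Algorithm 1 treats a high peak as a signal to stop accepting lower ones.

> **Algorithm 1: Record subsampling**
>
> **Input:** the log, and both policies' action probabilities at the logged histories.
>
> 1. Set $B=1$.
> 2. Read the next trajectory, and compute its weight $W$ and peak weight $L$.
> 3. If $L<B$, discard it and go to Step 2.
> 4. Otherwise, with probability $W/L$, output it and go to Step 1.
> 5. If it was not output, set $B=L$ and go to Step 2.

**A numerical example.** Take $K=1$, a deterministic target, and two equally likely contexts. The behavior policy takes the target action with probability $1/2$ in the first context and $1/4$ in the second, so $M=4$. Accepting the first match would select the first context with probability $2/3$.

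Under Algorithm 1, three kinds of entry matter while $B\le2$:

| Entry | Probability | Effect |
|---|---|---|
| Match in the first context | $1/4$ | accepted |
| Match in the second context | $1/8$ | accepted |
| Mismatch with $L>2$ | $1/8$ | only the second context can be accepted next |

The first context is now selected with probability exactly $1/2$. The mean cost is $2+\frac14\cdot8=4$.

**Statistical properties.** Both features of the example hold in general.

**Theorem 1 (Exactness).** *Algorithm 1 is an exact subsampler in every environment, whether or not $M$ is finite.*

Consequently, for $N$ fixed in advance, any procedure applied to the first $N$ outputs has the same distribution as in an on-policy experiment. In particular, (1) retains both of its coverage bounds.

Next we compare Algorithm 1 with all exact subsamplers, including those designed for the true environment.

**Theorem 2 (Optimal cost).** *Algorithm 1 satisfies*

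$$
\mathbb E\tau_j=jM\quad\text{for every }j\ge1,\qquad N_n/n\to1/M\quad\text{almost surely}.
$$

*Every exact subsampler satisfies $\mathbb E\tau_j\ge jM$ and $\limsup_n N_n/n\le1/M$ almost surely.*

The lower bound for $j=1$ is due to Goc and Flamich (2024). The new assertion is that a single local rule attains it in all environments at once.

When $M$ is infinite or large relative to $n$, the mean cost says little about the yield. The relevant quantity is then the unique $\beta_n>0$ with

$$
\mathbb E(W-\beta_n)_+=\beta_n/n. \tag{4}
$$

It increases to $M$ as $n\to\infty$.

**Theorem 3 (Optimal yield).** *In every environment and for every $n$, Algorithm 1 satisfies*

$$
\mathbb EN_n\ge\frac{n}{4\beta_n}-1,
$$

*and every exact subsampler satisfies $\mathbb EN_n\le 2n/\beta_n$.*

### 3.3 Extensions

**Extension 1.** A calibration set of fixed size may run out before the desired number of outputs is reached. For prediction intervals, identity (3) provides a remedy. Split the log into $n_1\ge1$ training and $n_2$ calibration trajectories. Let $\widehat\beta$ be the largest peak weight in the training set, and treat each calibration trajectory as follows.

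- If $L>\widehat\beta$, enter the score $+\infty$.
- If $L\le\widehat\beta$, enter the score $S(X_1,Y)$ with probability $W/\widehat\beta$.

Then apply (1) to the entered scores.

**Theorem 4 (Finite-sample coverage).** *For an independent trajectory from $Q$, the resulting interval satisfies $\mathbb P(Y\in\widehat C(X_1))\ge1-\alpha$. If the fitted score has a continuous distribution under $Q$, then also*

$$
\mathbb P(Y\in\widehat C(X_1))\le1-\alpha+\frac{M}{n_1+1}+\frac{M}{n_2+1},
$$

*and, even when $M=\infty$, the coverage tends to $1-\alpha$ as $n_1\to\infty$ with $n_1/n_2$ bounded.*

**Extension 2.** COPP allows the law of $X_1$ to shift, because weighted conformal prediction can undo a known covariate shift. Record subsampling has the same freedom. Let $g$ be a fixed measurable function of the initial state with values in $(0,1]$.

**Theorem 5 (Subsampling up to a covariate shift).** *Run Algorithm 1 with $g(X_1)W$ in place of $W$ and $\max\{1,g(X_1)L\}$ in place of $L$. The outputs are i.i.d. with $Q$-density $g(X_1)/\mathbb Eg(X_1)$, and the mean cost per output is*

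$$
\frac{\max\{1,\operatorname{ess\,sup}g(X_1)W\}}{\mathbb Eg(X_1)}.
$$

Weighted conformal prediction with weights $1/g$ is therefore valid on any fixed number of outputs. For $K=1$ and $g=1/c_1$, every modified peak equals one and the acceptance probability is $\rho_1(T_1|X_1)/c_1(X_1)$. This recovers the matching step of single-stage COPP.

## 4 Exact Subsampling from Logged Propensities Alone

Many systems store only the probability of the action taken. This determines $W$, which suffices for importance sampling. With three or more actions it does not determine $L$, and the loss cannot be made up.

Take $K=1$, $X_1\sim\mathrm{Uniform}(0,1)$, actions $\{0,1,2\}$, a constant return, and a target that always chooses action $0$. The subsampler sees only the context, the action and its propensity $p=\pi_b(T_1|X_1)$. For $0\le\eta\le1/8$, let $\Pi_\eta$ be the class of behavior policies for which $\inf_{t,x}\pi_b(t|x)$ is positive and at least $\eta$.

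**Theorem 6 (Square-root law).** *Suppose such a subsampler is exact for every policy in $\Pi_\eta$. For each $n$, there is a policy in $\Pi_{1/8}$, with $M=4$, under which*

$$
\mathbb EN_n\le\eta n+6\sqrt n .
$$

*Under the same policy, Algorithm 1 has $\mathbb EN_n=n/4$.*

Both terms are needed. Rejection sampling with envelope $1/\eta$ attains the first. The order of the second is attained by the following rule, which for two-valued weights is the extra head scheme of Holroyd and Peres (2005, Proposition 6).

**Proposition 3.** *In the general setting of Section 3.1, let $G_i=\sum_{j\le i}\{1-W(Z_j)\}$ and $U\sim\mathrm{Uniform}(0,1)$. Output the first $Z_i$ with $G_i<U$, and restart with a fresh $U$. This subsampler is exact. If $\sigma^2=\operatorname{Var}W<\infty$, then $\mathbb EN_n\ge n/(1+2\sigma\sqrt n)-1$.*

## 5 Examples

**Example 1 (A rarely visited state).** Suppose the policies agree except at one state, where the largest ratio is $2$. Suppose also that the environment visits this state at most once per trajectory, but that the analyst does not know this. Worst-case rejection costs $2^K$ trajectories per draw. Record subsampling costs at most $2$.

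**Example 2 (Two stages).** In Example 2 of Zhang et al. (2023), the policies are logistic in real-valued states, and $\overline M=\infty$. The states actually satisfy $0\le X_1\le1$ and $X_1\le X_2\le X_1+1$. The weight is largest at $(X_1,T_1,X_2,T_2)=(1,0,2,1)$. Without being told the support, Algorithm 1 has mean cost

$$
M=(1+e^{1/2})(1+e^{5/2})/4\approx8.73.
$$

**Example 3 (Unbounded weights).** In their Example 3, the states have Gaussian innovations and $M=\infty$, so no envelope exists. Since $|\log\rho_k|\le|X_k|/2$, all moments of $W$ are finite. Equation (4) gives $\beta_n\le(n\,\mathbb EW^s)^{1/s}$ for every $s>1$. By Theorem 3, the expected yield of Algorithm 1 is $n^{1-o(1)}$.

## 6 Conclusion and Discussion

The action probabilities at visited histories suffice to extract exact target trajectories at the best possible mean cost. The propensities of the chosen actions alone do not. This is a concrete reason to log the whole vector of action probabilities.

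Our results require those probabilities to be correct. They also do not remove the curse of horizon, since $M$ can grow exponentially in $K$. By Theorem 2, no method that selects whole trajectories exactly can have a smaller mean cost.

## A PROOFS FOR SECTION 3

**Proof of Proposition 1.** Given $Z$, all pseudo actions match with probability $W/\prod_kc_k(H_k)$. This proves the first claim.

For the second, let $X_1$ be constant and let both policies be uniform on $\{0,1\}$ at stage 1. Let $X_2$ be an independent fair coin. At stage 2 the target takes action 1. The behavior policy takes it with probability $1-\alpha/2$ if $X_2=0$, and with probability $\alpha/2$ if $X_2=1$. Given the past, let $Y$ be uniform on $[2X_2,2X_2+1]$.

A matched trajectory has $X_2=1$ with probability $\alpha/2$, and all covariate weights are equal. Take both quantile estimates to be zero, so that the score is $|Y|$. The threshold converges to $(1-\alpha)/(1-\alpha/2)<1$. Under $Q$, the return has density $1/2$ on $[0,1]$, so the coverage converges to $(1-\alpha)/(2-\alpha)$. ∎

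**Proof of Proposition 2.** Fix a trajectory $z$ with $W(z)>0$. Modify each of the $K+1$ components of the environment so that, with probability $\varepsilon$, it returns the corresponding coordinate of $z$. The new laws satisfy $P_\varepsilon\{z\}>0$ and $Q_\varepsilon\{z\}=W(z)P_\varepsilon\{z\}$.

The subsample contains no more copies of $z$ than the log does. Hence $Q_\varepsilon\{z\}\,\mathbb E_\varepsilon N\le nP_\varepsilon\{z\}$, that is, $\mathbb E_\varepsilon N\le n/W(z)$. The two laws of the log are within total variation distance $n(K+1)\varepsilon$, and $N\le n$. Let $\varepsilon\to0$ and optimize over $z$. ∎

**Proof of Lemma 1.** We prove the version needed for Theorem 5. Write $g=g(X_1)$, $w=gW$ and $\ell=\max(1,gL)$. The lemma is the case $g\equiv1$.

*One stage.* Condition on $\mathcal G_k=\sigma(H_k,\xi_1,\dots,\xi_{k-1})$. Let $r_1>\dots>r_s$ be the distinct values of $\rho_k(\cdot|H_k)$, and let $p_1,\dots,p_s$ be their behavior probabilities. Divide $(0,1)$ into consecutive intervals of these lengths, and let $r(\cdot)$ equal $r_j$ on the $j$th interval.

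The denominator $V$ of $\lambda_k$ is uniform on $(0,1)$. Moreover, $\rho_k(T_k|H_k)=r(V)$, and the numerator of $\lambda_k$ is $\int_0^Vr$. Thus

$$
\lambda_k=\Psi(V),\qquad \Psi(u)=\frac1u\int_0^ur .
$$

The function $\Psi$ is continuous and nonincreasing, with $\Psi\ge r$ and $\Psi(1)=1$. Therefore $\max\{1,\rho_k(T_k|H_k)\}\le\lambda_k<\infty$, which gives $\max(1,W)\le L<\infty$.

For $c\ge1$, the set $\{\Psi>c\}$ is either empty or an interval $(0,u_c)$ with $\int_0^{u_c}r=cu_c$. So for every $\mathcal G_k$-measurable $c\ge1$,

$$
\mathbb E[\rho_k(T_k|H_k)\,\mathbb I(\lambda_k>c)\mid\mathcal G_k]=c\,\mathbb P(\lambda_k>c\mid\mathcal G_k). \tag{5}
$$

*All stages.* Fix $\beta\ge1$ and define

$$
D_k=\{gW_{j-1}\lambda_j\le\beta\text{ for all }j<k\}\in\mathcal G_k,\qquad F_k=D_k\cap\{gW_{k-1}\lambda_k>\beta\}.
$$

The events $F_k$ partition $\{\ell>\beta\}$. On $D_k$ we have $gW_{k-1}\le\beta$. For $k=1$ this holds because $g\le1$, and for $k\ge2$ because $W_{k-1}\le W_{k-2}\lambda_{k-1}$.

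The ratios at later stages have conditional mean one, so $\mathbb E[w\,\mathbb I(F_k)]=\mathbb E[gW_k\,\mathbb I(F_k)]$. Apply (5) on $D_k\cap\{W_{k-1}>0\}$ with $c=\beta/(gW_{k-1})$. This gives $\mathbb E[w\,\mathbb I(F_k)]=\beta\,\mathbb P(F_k)$. Summing over $k$,

$$
\mathbb E[w\,\mathbb I(\ell>\beta)]=\beta\,\mathbb P(\ell>\beta)\qquad(\beta\ge1). \tag{6}
$$

For $a<\beta$, it follows that

$$
(\beta-a)\,\mathbb P(\ell>\beta)=\mathbb E[(w-a)\,\mathbb I(\ell>\beta)]\le\mathbb E(w-a)_+ . \tag{7}
$$

If $\operatorname{ess\,sup}w$ is finite, take it as $a$. Together with $\ell\ge\max(1,w)$, this shows that $\operatorname{ess\,sup}\ell=\max(1,\operatorname{ess\,sup}w)$ in all cases. For $g\equiv1$ this equals $M$, since $\mathbb EW=1$. ∎

The next lemma analyzes one run of Algorithm 1.

**Lemma 2.** *Let $(Z_i,w_i,\ell_i)$ be i.i.d. copies of $(Z,w,\ell)$, where $0\le w\le\ell$, $1\le\ell<\infty$, $\zeta=\mathbb Ew>0$, and (6) holds. Let $U_i$ be independent uniforms, and set*

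$$
B_i=\max(1,\ell_1,\dots,\ell_i),\qquad \tau=\min\{i\ge1:\ell_i\ge B_{i-1},\ U_i\le w_i/\ell_i\}.
$$

*Then $\tau<\infty$ almost surely, and for every measurable $A$,*

$$
\mathbb P\{(Z_\tau,\ell_\tau)\in A\}=\mathbb E[w\,\mathbb I\{(Z,\ell)\in A\}]/\zeta .
$$

*Moreover, with $\ell^*=\operatorname{ess\,sup}\ell$,*

$$
v(\beta):=\sum_{i\ge1}\mathbb P(\tau\ge i,\ B_{i-1}\le\beta)=\frac{\min(\beta,\ell^*)}{\zeta}\qquad(1\le\beta\le\infty). \tag{8}
$$

*In particular, $\mathbb E\tau=\ell^*/\zeta$.*

**Proof.** The event $\{\tau\ge i\}$ and the level $B_{i-1}$ are independent of the $i$th entry. Summing over $i$ gives

$$
\mathbb P\{\tau<\infty,\ (Z_\tau,\ell_\tau)\in A\}=\mathbb E\Big[v(\ell)\,\frac w\ell\,\mathbb I\{(Z,\ell)\in A\}\Big]. \tag{9}
$$

We identify $v$ through an integral equation. Define

$$
\mu(C)=\mathbb E[(w/\ell)\,\mathbb I(\ell\in C)],\qquad \kappa(\beta)=\mathbb P(\ell>\beta)+\mu\{\beta\}.
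$$

The measure $\mu$ has total mass at most one. Equation (6) at $\beta=1$ gives $\kappa(1)=\zeta$. For $\beta>1$, taking left limits in (6) gives $\mu\{\beta\}=\mathbb P(\ell=\beta)$, so $\kappa(\beta)=\mathbb P(\ell\ge\beta)$. Hence $\kappa$ is nonincreasing, and it is positive on the interval

$$
\mathcal I=\{\beta\in[1,\infty):\mathbb P(\ell\ge\beta)>0\}.
$$

Fix $\beta\in\mathcal I$, and consider the first entry that is accepted or has peak above $\beta$. This entry has index at least $i$ exactly when $\tau\ge i$ and $B_{i-1}\le\beta$. So its expected index is $v(\beta)$. Until it occurs, each new entry qualifies with conditional probability at least $\kappa(\beta)$. It therefore occurs almost surely, and $v(\beta)\le1/\kappa(\beta)$.

Its peak exceeds $\beta$ with probability $v(\beta)\,\mathbb P(\ell>\beta)$. The complementary event is $\{\tau<\infty,\ \ell_\tau\le\beta\}$, whose probability is given by (9). Thus

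$$
1=v(\beta)\,\mathbb P(\ell>\beta)+\int_{[1,\beta]}v\,d\mu=\kappa(\beta)v(\beta)+\int_{[1,\beta)}v\,d\mu . \tag{10}
$$

The function $\beta\mapsto\beta/\zeta$ also solves (10), because (6) gives

$$
\beta\,\mathbb P(\ell>\beta)+\mathbb E[w\,\mathbb I(\ell\le\beta)]=\zeta .
$$

For uniqueness, fix $\beta'\in\mathcal I$ and let $f(\beta)=|v(\beta)-\beta/\zeta|$. On $[1,\beta']$ this function is bounded and satisfies $f(\beta)\le\kappa(\beta')^{-1}\int_{[1,\beta)}f\,d\mu$. Iterating $j$ times,

$$
f(\beta)\le\frac{\mu^{\otimes j}\{s_1<\dots<s_j\}}{\kappa(\beta')^{j}}\,\sup_{[1,\beta']}f\le\frac{\sup_{[1,\beta']}f}{j!\,\kappa(\beta')^{j}}\longrightarrow0 .
$$

So $v(\beta)=\beta/\zeta$ on $\mathcal I$.

Since $\ell\in\mathcal I$ almost surely, (9) gives the stated law. That law has total mass one, so $\tau<\infty$ almost surely. Every $B_i$ also lies in $\mathcal I$ almost surely, so monotone convergence gives $v(\beta)=\ell^*/\zeta$ for the remaining $\beta$. ∎

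**Proof of Theorems 1 and 5.** Apply Lemma 2 with $w=gW$ and $\ell=\max(1,gL)$, so that $\zeta=\mathbb Eg(X_1)$. This gives the law of the first output and its mean cost. After each output, the algorithm restarts at a stopping time of the i.i.d. sequence of trajectories and their auxiliary uniforms. The successive runs are therefore i.i.d. ∎

**Proof of Theorem 2.** By Lemmas 1 and 2, the run lengths of Algorithm 1 are i.i.d. with mean $M$. Its two properties follow, the second by the strong law.

Now take any exact subsampler. For $0<a<M$ let $A=\{W>a\}$, so that $Q(A)\ge aP(A)>0$. The selected indices are distinct, and $\{\tau_j\ge i\}$ is independent of $Z_i$. Hence

$$
jQ(A)\le\mathbb E\sum_{i\le\tau_j}\mathbb I(Z_i\in A)=P(A)\,\mathbb E\tau_j .
$$

Distinctness also gives

$$
\sum_{j\le N_n}\mathbb I(Z_{I_j}\in A)\le\sum_{i\le n}\mathbb I(Z_i\in A). \tag{11}
$$

Since $N_n\to\infty$, the strong law applied to both sides yields $\limsup_nN_n/n\le P(A)/Q(A)\le1/a$. Let $a\uparrow M$. ∎

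**Proof of Theorem 3.** *Lower bound.* Since $\mathbb E(W-\beta)_+\ge1-\beta$, equation (4) gives $\beta_n\ge1/2$. Put $\beta=2\beta_n\ge1$, and let $\tau$ be the length of the first run. If the accepted peak is at most $\beta$, then $B_{i-1}\le\beta$ for all $i\le\tau$. By Lemma 2, (3), and (7) with $a=\beta_n$,

$$
\mathbb E\min(\tau,n)\le v(\beta)+n\,\mathbb E[W\,\mathbb I(L>\beta)]\le2\beta_n+2n\,\mathbb E(W-\beta_n)_+=4\beta_n .
$$

The first $N_n+1$ run lengths, each truncated at $n$, sum to at least $n$. Wald's identity gives

$$
(\mathbb EN_n+1)\,\mathbb E\min(\tau,n)\ge n, \tag{12}
$$

and the bound follows.

*Upper bound.* Take any exact subsampler. Let $A=\{W>\beta_n\}$, $p=P(A)$ and $q=Q(A)$. By (4), $q=\beta_n(p+1/n)$. The variables $J_j=\mathbb I(Z_{I_j}\in A)$ are i.i.d. Bernoulli$(q)$, and

$$
\mathbb Ee^{q/2-J_j}\le\exp\{q(e^{-1}-1/2)\}\le1 .
$$

By Ville's inequality, $\Delta=\sup_{r\ge0}\sum_{j\le r}(q/2-J_j)$ satisfies $\mathbb P(\Delta\ge x)\le e^{-x}$. So $\mathbb E\Delta\le1$. Inequality (11) gives

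$$
qN_n/2\le\Delta+\sum_{i\le n}\mathbb I(Z_i\in A).
$$

Therefore $\mathbb EN_n\le2(1+np)/q=2n/\beta_n$. ∎

**Proof of Theorem 4.** Condition on the training set and its auxiliary uniforms, and write $\beta=\widehat\beta$. Let $\overline F(s)=\mathbb P(L>s)$ be the tail of the peak weight of a fresh logged trajectory. Give the test trajectory its own uniforms $\xi_k$, and let $Q$ also denote the extended law. Define $\widetilde S=S(X_1,Y)$ if $L\le\beta$, and $\widetilde S=+\infty$ otherwise.

A calibration trajectory enters a score in a Borel set $A\subseteq\mathbb R$ with probability $Q(\widetilde S\in A)/\beta$. By (3), it enters $+\infty$ with probability $\overline F(\beta)=Q(\widetilde S=\infty)/\beta$. Hence the number $N$ of entered scores is Binomial$(n_2,1/\beta)$. Given $N$, they are i.i.d. with the law of the test variable $\widetilde S$. Since $S\le\widetilde S$, the coverage is at least $\mathbb P(\widetilde S\le\widehat q)\ge1-\alpha$.

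Under the continuity assumption there are no finite ties. Rank the $N+1$ scores, breaking ties at $+\infty$ at random. If $\widetilde S$ is finite and at most $\widehat q$, its rank is at most $\lceil(1-\alpha)(N+1)\rceil$. So the coverage given the training set is at most

$$
1-\alpha+\mathbb E\frac1{N+1}+Q(\widetilde S=\infty)\le1-\alpha+\frac{\beta}{n_2+1}+\beta\overline F(\beta). \tag{13}
$$

Now $\widehat\beta\le M$ by Lemma 1, and $\mathbb E\overline F(\widehat\beta)\le1/(n_1+1)$ by exchangeability. This proves the upper bound.

If $M=\infty$, then $\widehat\beta\to\infty$ almost surely, and $s\overline F(s)\to0$ as $s\to\infty$ by (3). Also $\mathbb P(\widehat\beta>\varepsilon n_1)\le n_1\overline F(\varepsilon n_1)\to0$ for each $\varepsilon>0$. Both error terms in (13) thus vanish in probability. Conditional coverage is at most one, so the limit follows by bounded convergence. ∎

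## B PROOFS FOR SECTION 4

**Proof of Theorem 6.** Put $\delta=\max\{\eta,1/(20n)\}\le1/8$ and $\varepsilon=1/(2\sqrt n)$. We use two types of random propensity vector:

- Type I is $(1/4,\ u,\ 3/4-u)$, with $u$ uniform on $(1/8,5/8)$.
- Type II is $(\delta,\ u-\delta/2,\ 1-u-\delta/2)$, with $u$ uniform on $(2/5,3/5)$.

*The two types are hard to distinguish.* Let $R_1$ and $R_2$ be the resulting laws of the action and its propensity $p$. The law $R_1$ has an atom at $(0,1/4)$. For each of the actions 1 and 2, it has density $2p$ on $(1/8,5/8)$. The law $R_2$ has an atom of mass $\delta$ at $(0,\delta)$. For each of the actions 1 and 2, it has density $5p$ on a subinterval of $(1/8,5/8)$.

Away from its atom, $R_2$ therefore has an $R_1$-density $f\in\{0,5/2\}$, with $\int f\,dR_1=1-\delta$. It follows that $\int(f-1)^2dR_1\le3/2$.

Let $R=(1-\varepsilon)R_1+\varepsilon R_2$. Away from $(0,\delta)$, its $R_1$-density is $\phi=1+\varepsilon(f-1)\ge1/2$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,

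$$
\int\phi^{-1}dR_1\le1+\varepsilon\delta+3\varepsilon^2. \tag{14}
$$

Write $\mathbb P_R$ and $\mathbb P_{R_1}$ for the laws of $n$ i.i.d. entries in which the context is uniform and the action and propensity are drawn, independently of it, from $R$ or $R_1$.

*Exactness limits the yield.* Divide $(0,1)$ into $J$ equal cells. Independently give each cell a type II vector with probability $\varepsilon$, and a type I vector otherwise. Every realization is a policy in $\Pi_\eta$. Let $\varepsilon_J$ be its fraction of type II cells.

Let $\mathcal E$ be the event that $(0,\delta)$ does not appear among the first $n$ entries. All outputs have action 0 almost surely. So on $\mathcal E\cap\{N_n\ge j\}$, the first $j$ outputs lie in type I cells. By exactness, this event has probability at most $(1-\varepsilon_J)^j$ under the realized policy.

Averaged over the policy, the law of the first $n$ entries is within total variation distance $n^2/J$ of $\mathbb P_R$, because the two agree when the contexts lie in distinct cells. Letting $J\to\infty$ gives

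$$
\mathbb P_R(\mathcal E,\ N_n\ge j)\le(1-\varepsilon)^j. \tag{15}
$$

*Change of measure.* By the Cauchy–Schwarz inequality, (14) and (15),

$$
\mathbb P_{R_1}(N_n\ge j)^2\le\mathbb P_R(\mathcal E,\ N_n\ge j)\Big(\int\phi^{-1}dR_1\Big)^n\le\exp\{3/4-\varepsilon(j-n\delta)\}.
$$

Rounding up extends this bound to real $j>0$. Integrating the tail,

$$
\mathbb E_{R_1}N_n\le n\delta+4e^{3/8}\sqrt n\le\eta n+5.9\sqrt n .
$$

Finally, give each of $J=10n^3$ cells an independent type I vector. The expected yield, averaged over these policies, is within $0.1$ of $\mathbb E_{R_1}N_n$. Some realization therefore has $\mathbb EN_n\le\eta n+6\sqrt n$, and it lies in $\Pi_{1/8}$.

Under this policy, action 0 gives $W=L=4$, and the other actions give $W=0$ and $L<4$. So Algorithm 1 outputs precisely the entries with action 0, and its expected yield is $n/4$. ∎

**Proof of Proposition 3.** Let $\tau=\min\{i\ge1:G_i<U\}$. A mean-zero random walk satisfies $\inf_{i\ge1}G_i\le0$ almost surely, so $\tau$ is finite.

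Put $G_0=0$ and $\Gamma_i=1-U+G_i$. On $\{\tau\ge i\}$, the rule stops at $i$ exactly when $\Gamma_i<1$, or equivalently $W(Z_i)>\Gamma_{i-1}$. Define measures on $(0,\infty)$ by

$$
\nu_n=\sum_{i\le n}\mathbb P(\tau\ge i,\ \Gamma_{i-1}\in\cdot\,).
$$

The measure $\nu_1$ is Lebesgue measure on $(0,1)$. The measure $\nu_{n+1}-\nu_1$ is obtained by shifting $\nu_n$ by an independent copy of $1-W$ and restricting to $[1,\infty)$. By induction, every $\nu_n$ is at most Lebesgue measure. Hence

$$
\mathbb P(Z_\tau\in A)=\mathbb E[\nu_\infty((0,W))\,\mathbb I(Z\in A)]\le Q(A).
$$

Both sides are probability measures, so they are equal. Restarting gives i.i.d. outputs.

For the yield, let $a_i=\mathbb E\min_{0\le j\le i}G_j$ and $\underline G_i=\min_{1\le j\le i}G_j\le1$. Splitting off the first step shows that $\mathbb E\underline G_i=a_{i-1}$. Also $\mathbb E\min(0,\underline G_i)=a_i$. Thus

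$$
\mathbb P(\tau>i)=\mathbb E(\underline G_i)_+=a_{i-1}-a_i .
$$

Summing over $i$ and applying Doob's $L^2$ inequality gives $\mathbb E\min(\tau,n)=1-a_{n-1}\le1+2\sigma\sqrt n$. The claim follows from (12). ∎
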